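# Distributional limits for empirical Wasserstein distances without Donsker conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommerfeld and Munk showed that empirical Wasserstein distances on finite spaces converge in law to maxima of Gaussian vectors over the dual solutions of the transport problem. The general extension to infinite spaces assumes that the dual potentials form a Donsker class for each sampled measure. We prove the same limit laws assuming only that the potentials are pregaussian for one of the two measures, sampled or not. This holds on every complete separable metric space for order $p=1$, and on every bounded one for $p>1$. For $p=1$ we also prove a converse, and show that the Lipschitz functions are Donsker if and only if they are pregaussian. On Euclidean, Hilbert and countable spaces, $\sqrt n\,W_1(\hat\mu_n,\mu)$ either converges in law or tends to infinity in probability.

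## 1 Introduction

The Wasserstein distance compares probability measures through the cost of moving one onto the other. Because it reflects the geometry of the ground space, it is widely used in imaging, biology and goodness-of-fit testing. In such applications the measures are estimated from samples, and tests and confidence intervals require the asymptotic law of the estimated distance.

Sommerfeld and Munk (2018, Theorem 1) found this law on finite spaces. Their formula makes sense whenever a certain Gaussian process has bounded and continuous paths. For general classes of functions this property is too weak to give a central limit theorem. We show that for the Wasserstein distance it is enough, even when the underlying empirical process diverges.

**Wasserstein distance.** Throughout, $(\mathcal X,d)$ is a complete separable metric space with a base point $o$. Let $\mathcal P_q$ be the set of Borel probability measures with finite $q$-th moment, and write $\mu f=\int f\,d\mu$. A *Lipschitz cost* is a function $c:\mathcal X\times\mathcal X\to\mathbb R$ such that, for some $\Lambda$,
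$$|c(x,y)-c(x',y')|\le\Lambda\{d(x,x')+d(y,y')\}.$$
For finite measures $\alpha,\beta$ of equal mass with finite first moments, $T_c(\alpha,\beta)$ is the minimum of $\int c\,d\pi$ over all measures $\pi$ with marginals $\alpha$ and $\beta$. The Wasserstein distance of order $p\ge1$ is $W_p=T_{d^p}^{1/p}$.

We always assume that **$p=1$ or $d$ is bounded**. Then $d^p$ is a Lipschitz cost, with $\Lambda=1$ or $\Lambda=p\operatorname{diam}(\mathcal X)^{p-1}$ respectively.

**Potentials and their Gaussian process.** The *potentials* of $c$ are the real-valued functions of the form $\inf_y\{c(\cdot,y)-g(y)\}$ with $g:\mathcal X\to\mathbb R$. We denote their class by $\mathcal F_c$, or by $\mathcal F_p$ if $c=d^p$. Thus $\mathcal F_1$ is the class of all 1-Lipschitz functions.

For $\mu\in\mathcal P_2$, let $G$ be the centered Gaussian process on $L^2(\mu)$ with covariance $\operatorname{Cov}_\mu(f,f')$, and put $\sigma^2(f)=\operatorname{Var}_\mu f$. The *Gaussian width* $w(\mathcal H)$ of a class $\mathcal H$ is the supremum of $E\max_{f\in\mathcal H_0}Gf$ over its finite subsets $\mathcal H_0$. We set $\gamma_c(\mu)=w(\mathcal F_c)$ and $\gamma_p(\mu)=w(\mathcal F_p)$.

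The class $\mathcal F_p$ is *$\mu$-pregaussian* if $G$ has a version with bounded, $\sigma$-uniformly continuous paths on it. Equivalently,
$$\gamma_p(\mu)<\infty\quad\text{and}\quad\omega(\delta):=w\{f-f':f,f'\in\mathcal F_p,\ \sigma(f-f')\le\delta\}\to0\quad(\delta\to0).\tag{1}$$
In that case $\mathcal F_p$ is totally bounded for $\sigma$. The class is *$\mu$-Donsker* if, in addition, the empirical process $\sqrt n(\hat\mu_n-\mu)$ converges weakly to $G$ in $\ell^\infty(\mathcal F_p)$. See van der Vaart and Wellner (1996) for these notions.

### 1.1 Overview of main results

**Distributional limits.** Theorem 1 gives the one- and two-sample limit laws, under the null hypothesis and under the alternative, as soon as $\mathcal F_p$ is pregaussian for $\mu$ *or* for $\nu$. The other measure only needs a second moment. We assume neither compactness nor uniqueness of dual solutions, and we center at the population distance.

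**Necessity for $p=1$.** Theorem 2 shows that $\mathcal F_1$ is pregaussian exactly when $\sqrt n\,W_1(\hat\mu_n,\mu)$ has a limit law with zero in its support, and exactly when $\mathcal F_1$ is Donsker. On Euclidean, Hilbert and countable spaces, the condition is necessary for the existence of any limit law at this scale.

**Proof strategy.** Under our hypothesis the empirical process may be unbounded in probability (Section 3.2), so the delta method in $\ell^\infty(\mathcal F_p)$ is not available. Instead we bound the bias of every empirical transport cost by the Gaussian width under a single marginal (Theorem 3). We then write $W_p^p$ as a maximum of finitely many transport costs of small width. Together these facts show that only the frequencies of finitely many cells matter in the limit.

### 1.2 Related work

**Empirical Wasserstein distances.** Tameling et al. (2019) extended the theorem of Sommerfeld and Munk to countable spaces, assuming $\sum_xd^p(x,o)\sqrt{\mu\{x\}}<\infty$ for each sampled measure. Del Barrio et al. (2024) treated the case in which one measure has finite support.

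The closest result to ours is Theorem 2.2 of Hundrieser et al. (2024a). It gives limits of the same form for bounded costs, under compactness or local compactness assumptions, provided the potentials are Donsker for each sampled measure. We replace "Donsker" by "pregaussian", and "each sampled measure" by "either measure". That the simpler marginal governs the problem is the *lower complexity adaptation* principle of Hundrieser et al. (2024b). They derive it from covering numbers in the supremum norm, whereas our condition involves only the $L^2$ geometry of one marginal.

Limit laws centered at the expected empirical cost hold in further situations (del Barrio and Loubes, 2019). Del Barrio et al. (2025) survey both types of result.

**Pregaussian and Donsker classes.** A pregaussian class need not be Donsker; see Giné and Zinn (1984), and Nickl (2006) for examples among Besov balls. On the real line, Giné and Zinn (1986) characterized the measures for which Lipschitz classes are Donsker. Also on the line, del Barrio et al. (1999) obtained the limit law of $W_1$ under the sharp condition $\int\sqrt{F(1-F)}<\infty$ on the distribution function. We know of no earlier Gaussian characterization on general metric spaces.

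**Methods.** Repeated random halving of a sample is a familiar device in discrepancy theory (Matoušek, 1999). The use of the Efron–Stein inequality for transport costs follows del Barrio and Loubes (2019). Small-ball criteria like the one in Theorem 2 go back to Dudley (1967); see also Ledoux and Talagrand (1991, Chapter 10).

**Organization of the paper.** Section 2 contains the results and the proof of the main theorem. Section 3 gives examples, and Section 4 discusses the scope of the method. The remaining proofs are in the appendix.

## 2 Distributional limits

### 2.1 Main result

Let $\hat\mu_n$ and $\hat\nu_m$ be the empirical measures of independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$. Let $H$ be the analogue of $G$ for $\nu$, independent of $G$. Put $\rho_{n,m}=(1/n+1/m)^{-1/2}$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The sets of dual solutions are
$$\begin{aligned}
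\Phi_p^*(\mu)&=\{f:\operatorname{supp}\mu\to\mathbb R\ :\ f(x)-f(x')\le d^p(x,x')\text{ for all }x,x'\},\\
\Phi_p^*(\mu,\nu)&=\{(f,g)\ :\ f,g\ \Lambda\text{-Lipschitz},\ f(o)=0,\ f\oplus g\le d^p,\ \mu f+\nu g=W_p^p(\mu,\nu)\}.
\end{aligned}$$

**Theorem 1.** *Let $p=1$, or let $p>1$ and $d$ be bounded. Let $\mu,\nu\in\mathcal P_2$, and suppose that $\mathcal F_p$ is pregaussian for at least one of $\mu$ and $\nu$. Then the Gaussian processes below have continuous versions on the sets of dual solutions, and the following hold as $n,m\to\infty$ with $m/(n+m)\to\lambda\in[0,1]$.*

*a) (One sample, null hypothesis.) If $\mu=\nu$,*
$$n^{1/(2p)}W_p(\hat\mu_n,\mu)\Rightarrow\Big\{\max_{f\in\Phi_p^*(\mu)}Gf\Big\}^{1/p}.$$

*b) (One sample, alternative.) If $\mu\ne\nu$,*
$$\sqrt n\,\{W_p(\hat\mu_n,\nu)-W_p(\mu,\nu)\}\Rightarrow\frac1pW_p^{1-p}(\mu,\nu)\max_{(f,g)\in\Phi_p^*(\mu,\nu)}Gf.$$

*c) (Two samples, null hypothesis.) If $\mu=\nu$,*
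$$\rho_{n,m}^{1/p}\,W_p(\hat\mu_n,\hat\nu_m)\Rightarrow\Big\{\max_{f\in\Phi_p^*(\mu)}Gf\Big\}^{1/p}.$$

*d) (Two samples, alternative.) If $\mu\ne\nu$,*
$$\rho_{n,m}\{W_p(\hat\mu_n,\hat\nu_m)-W_p(\mu,\nu)\}\Rightarrow\frac1pW_p^{1-p}(\mu,\nu)\max_{(f,g)\in\Phi_p^*(\mu,\nu)}\big\{\sqrt\lambda\,Gf+\sqrt{1-\lambda}\,Hg\big\}.$$

On a finite space the hypothesis always holds, and we recover Theorem 1 of Sommerfeld and Munk (2018). In part b), the hypothesis may be placed on the reference measure $\nu$, which is not sampled at all.

For $p=1$ there is a converse, proved in Appendix A.3.

**Theorem 2.** *Let $\mu\in\mathcal P_1$ and $V_n=\sqrt n\,W_1(\hat\mu_n,\mu)$.*

*a) The following are equivalent:*

- *(i) $\mu\in\mathcal P_2$ and $\mathcal F_1$ is $\mu$-pregaussian;*
- *(ii) $\mathcal F_1$ is $\mu$-Donsker;*
- *(iii) $V_n$ converges in distribution to a law whose support contains $0$.*

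*b) Let $\mathcal X$ be countable, or a closed subset of a Euclidean or separable Hilbert space. If $\mu\in\mathcal P_2$ and $\gamma_1(\mu)<\infty$, then (i)–(iii) hold. Otherwise $V_n\to\infty$ in probability.*

The proof of Theorem 1 has two ingredients:

i) a bound for the bias of empirical transport costs in terms of Gaussian width;

ii) a decomposition of $W_p^p$ into costs of small width.

### 2.2 A Gaussian bound for the bias

We first collect the standard facts that we use. Let $c$ be a Lipschitz cost. Each $f\in\mathcal F_c$ and its conjugate $f^c=\inf_x\{c(x,\cdot)-f(x)\}$ are $\Lambda$-Lipschitz, and $f=\inf_y\{c(\cdot,y)-f^c(y)\}$. Kantorovich duality (Villani, 2008, Theorem 5.10) states that
$$T_c(\alpha,\beta)=\max_{f\in\mathcal F_c}\{\alpha f+\beta f^c\}.\tag{2}$$
Hence $T_c$ is subadditive and positively homogeneous in $(\alpha,\beta)$, and it satisfies Jensen's inequality for random measures. It is $\Lambda$-Lipschitz in each argument with respect to $W_1$, and
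$$T_c(\alpha,\beta)\le T_c(\alpha',\beta)+\sup_{f\in\mathcal F_c}(\alpha-\alpha')f.\tag{3}$$
Recall also that $EW_1(\hat\mu_n,\mu)\to0$ for $\mu\in\mathcal P_1$.

Two Gaussian facts are needed. The Sudakov–Fernique inequality says that decreasing the variances of all increments of a centered Gaussian process cannot increase its expected supremum. The Gaussian Poincaré inequality implies that the variance of a finite Gaussian maximum is at most the largest individual variance. Finally, any square-integrable variables $\xi_1,\dots,\xi_J$ satisfy
$$E\max_j\xi_j\le\max_jE\xi_j+\Big(\sum_j\operatorname{Var}\xi_j\Big)^{1/2}.\tag{4}$$

From now on we set $\hat\mu_\infty=\mu$ and $\hat\nu_\infty=\nu$.

**Theorem 3.** *For every Lipschitz cost $c$, all $\mu\in\mathcal P_2$, $\nu\in\mathcal P_1$ and all $n,m\in\mathbb N\cup\{\infty\}$,*
$$0\le ET_c(\hat\mu_n,\hat\nu_m)-T_c(\mu,\nu)\le\gamma_c(\mu)\Big(\frac{800}{\sqrt n}+\frac{4.3}{\sqrt m}\Big).$$

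The proof is in Appendix A.1. The bound does not depend on $\nu$ or $\Lambda$.

### 2.3 Localization of the cost

Theorem 3 gives a bias of order $n^{-1/2}$. To identify the limit we must apply it to costs of small width. The next lemma, proved in Appendix A.2, supplies them.

**Lemma 1.** *Let $\mu\in\mathcal P_2$, let $\mathcal F_p$ be $\mu$-pregaussian, and let $\varepsilon>0$. There are finitely many $\Lambda$-Lipschitz costs $c_1,\dots,c_J$ with $\gamma_{c_j}(\mu)\le\varepsilon$ such that*
$$W_p^p(\alpha,\beta)=\max_{j\le J}T_{c_j}(\alpha,\beta)\qquad\text{for all }\alpha,\beta\in\mathcal P_1.$$

### 2.4 Proof of Theorem 1

Write $T=W_p^p$, $\Phi^*=\Phi_p^*(\mu,\nu)$ and $\rho=\rho_{n,m}$. We allow one of $n,m$ to equal $\infty$, and assume $\rho^2/n\to\lambda$. We will prove
$$Z:=\rho\{T(\hat\mu_n,\hat\nu_m)-T(\mu,\nu)\}\ \Rightarrow\ Z_\infty:=\max_{(f,g)\in\Phi^*}\{\sqrt\lambda\,Gf+\sqrt{1-\lambda}\,Hg\}.\tag{5}$$
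This statement is symmetric in the two measures, so we may assume that $\mathcal F_p$ is $\mu$-pregaussian.

**Dual solutions.** Let $\alpha_k\to\mu$ and $\beta_k\to\nu$ in $W_1$, and let $(f_k,g_k)\in\Phi_p^*(\alpha_k,\beta_k)$. Then $\mu f_k+\nu g_k\to T(\mu,\nu)$, so $g_k(o)$ is bounded. By the Arzelà–Ascoli argument and dominated convergence,
$$\text{a subsequence of }(f_k,g_k)\text{ converges, pointwise and in }L^2(\mu)\times L^2(\nu),\text{ to an element of }\Phi^*.\tag{6}$$
In particular, $\Phi^*$ is compact in $L^2(\mu)\times L^2(\nu)$.

If $(f,g)\in\Phi^*$, then $f\le\inf_y\{d^p(\cdot,y)-g(y)\}$, with equality $\mu$-a.e. by optimality. So $f$ agrees $\mu$-a.e. with a member of $\mathcal F_p$, and $Gf$ has a continuous version on $\Phi^*$.

Moreover, $f\oplus g=d^p$ almost surely under an optimal plan. Therefore $\operatorname{Var}_\nu(g-g')=\operatorname{Var}_\mu(f-f')$ for any two pairs in $\Phi^*$. The increments of $Hg$ thus have the same joint law as those of $Gf$, and $Hg$ has a continuous version too. Hence $Z_\infty$ is well defined and integrable.

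**Reduction to expectations.** It suffices to show
$$\limsup EZ\le EZ_\infty.\tag{7}$$
Indeed, for finite $\Phi_0\subset\Phi^*$, duality gives
$$Z\ge Z^0:=\rho\max_{(f,g)\in\Phi_0}\{(\hat\mu_n-\mu)f+(\hat\nu_m-\nu)g\}.$$
The variables $Z^0$ are bounded in $L^2$. They converge in law to $Z_\infty^0$, the maximum in (5) restricted to $\Phi_0$. Given $\varepsilon>0$, choose $\Phi_0$ with $E|Z_\infty-Z_\infty^0|\le\varepsilon$. Then (7) gives $\limsup E|Z-Z^0|\le\varepsilon$, and (5) follows because $\varepsilon$ is arbitrary.

**Removing the fluctuation of the cell frequencies.** Fix $\varepsilon>0$ and take $c_1,\dots,c_J$ from Lemma 1. Choose $\eta>0$ with $\Lambda\eta\sqrt{2J}\le\varepsilon$. By separability and dominated convergence, there is a finite set $K$ such that $d(\cdot,K)$ has norm at most $\eta$ in both $L^2(\mu)$ and $L^2(\nu)$. Partition $\mathcal X$ into the Voronoi cells $A$ of $K$. Let $\mathcal L$ be the $\sigma$-field recording the cell of every observation.

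We describe a construction for $\mu$, omitting cells of measure zero; the construction for $\nu$ is the same and is carried out independently. Put $\mu_A=\mu(\cdot\mid A)$ and $N_A=n\hat\mu_n(A)$. Let $\hat\mu_A$ be the empirical measure of the observations in $A$, with $\hat\mu_A=\mu_A$ if $N_A=0$.

Draw $n$ new cells independently with probabilities $\mu(A)$, and let $N_A'$ count the draws of $A$. Each time $A$ is drawn, pick at random an observation in $A$ that has not been picked before. If none is left, take a fresh point from $\mu_A$. Let $\mu'$ be the empirical measure of the resulting $n$ points. Given $\mathcal L$, these points are i.i.d. with law $\mu$.

The conditional expectation of $\mu'$ given the data is
$$\mu^\circ=\sum_A\big\{a_A\hat\mu_A+(\mu(A)-a_A)\mu_A\big\},\qquad a_A=\frac1nE[N_A\wedge N_A'\mid N_A].$$
In $\mu^\circ$, each observation has an $\mathcal L$-measurable weight of at most $1/n$. If $n=\infty$, put $\mu'=\mu^\circ=\mu$; the corresponding terms below then vanish.

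Jensen's inequality, Theorem 3 and $T_{c_j}\le T$ give
$$E[T_{c_j}(\mu^\circ,\nu^\circ)\mid\mathcal L]\le E[T_{c_j}(\mu',\nu')\mid\mathcal L]\le T(\mu,\nu)+805\,\varepsilon/\rho.$$
Given $\mathcal L$, the observations are independent. Replacing $X_i$ by a point $X_i'$ of the same cell changes $T_{c_j}(\mu^\circ,\nu^\circ)$ by at most $\Lambda\{d(X_i,K)+d(X_i',K)\}/n$, and likewise for the second sample. By the Efron–Stein inequality,
$$E\operatorname{Var}\big(T_{c_j}(\mu^\circ,\nu^\circ)\mid\mathcal L\big)\le2\Lambda^2\eta^2/\rho^2.$$
Applying (4) conditionally on $\mathcal L$ to $T=\max_jT_{c_j}$, we obtain
$$\rho\,E\{T(\mu^\circ,\nu^\circ)-T(\mu,\nu)\}\le805\,\varepsilon+\Lambda\eta\sqrt{2J}\le806\,\varepsilon.\tag{8}$$

**Restoring the cell frequencies.** For $(f,g)\in\Phi_p^*(\hat\mu_n,\hat\nu_m)$,
$$T(\hat\mu_n,\hat\nu_m)-T(\mu^\circ,\nu^\circ)\le(\hat\mu_n-\mu^\circ)f+(\hat\nu_m-\nu^\circ)g,\tag{9}$$
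and
$$\hat\mu_n-\mu^\circ=\sum_A(\hat\mu_n(A)-\mu(A))\,\mu_A+\sum_A(\hat\mu_n(A)-a_A)(\hat\mu_A-\mu_A).\tag{10}$$

The second sum, applied to $f$, is at most $\Lambda\sum_A(\hat\mu_n(A)-a_A)W_1(\hat\mu_A,\mu_A)$. The factor $\hat\mu_n(A)-a_A=E[(N_A-N_A')_+\mid N_A]/n$ has $L^2$ norm at most $n^{-1/2}$. Also, $E[W_1(\hat\mu_A,\mu_A)\mid N_A]$ is bounded and tends to zero in probability. By Cauchy–Schwarz, this term has expectation $o(n^{-1/2})$. The same holds for $\nu$.

For the first sum, let $\xi$ be the vector with entries $\rho(\hat\mu_n(A)-\mu(A))$ and $\rho(\hat\nu_m(A)-\nu(A))$. Let $Q(f,g)$ be the vector with entries $\mu_Af-f(o)$ and $\nu_Ag-g(o)$. After multiplication by $\rho$, the first sum in (10) and its analogue for $\nu$ contribute $\langle\xi,Q(f,g)\rangle$ to (9).

The map $Q$ is bounded on pairs of $\Lambda$-Lipschitz functions. So, by (6), there is a bounded nondecreasing function $\chi$ with $\chi(0+)=0$ such that the distance from $Q(f,g)$ to $Q(\Phi^*)$ is at most $\chi(r)$, where $r=W_1(\hat\mu_n,\mu)+W_1(\hat\nu_m,\nu)$. Thus
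$$\langle\xi,Q(f,g)\rangle\le\sup_{q\in Q(\Phi^*)}\langle\xi,q\rangle+|\xi|\,\chi(r).$$
Since $E|\xi|^2\le1$ and $r\to0$ in probability, the last term tends to zero in mean. The expectation of the supremum converges to $E\sup_{q\in Q(\Phi^*)}\langle\xi_\infty,q\rangle$, where $\xi_\infty$ has entries $\sqrt\lambda\,G1_A$ and $\sqrt{1-\lambda}\,H1_A$.

Now $\langle\xi_\infty,Q(f,g)\rangle$ is the conditional expectation of $\sqrt\lambda\,Gf+\sqrt{1-\lambda}\,Hg$ given all $G1_A$ and $H1_A$. By Jensen's inequality the limit is therefore at most $EZ_\infty$. Together with (8) and (9), this gives $\limsup EZ\le EZ_\infty+806\,\varepsilon$. Hence (7) and (5) hold.

**Parts a)–d).** Parts b) and d) follow from (5) and the ordinary delta method for $t\mapsto t^{1/p}$, taking $m=\infty$ for b).

Let $\mu=\nu$. For $(f,g)\in\Phi^*$ we have $f+g\le0$ and $\mu(f+g)=0$. So $g=-f$ on $\operatorname{supp}\mu$, and $f$ restricts to an element of $\Phi_p^*(\mu)$. Conversely, for $f\in\Phi_p^*(\mu)$ put
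$$g=\inf_{x\in\operatorname{supp}\mu}\{d^p(x,\cdot)-f(x)\},\qquad\tilde f=\inf_y\{d^p(\cdot,y)-g(y)\}.$$
Then $(\tilde f,g)$ extends $(f,-f)$ and belongs to $\Phi^*$ after shifting by constants. Since $\sqrt\lambda\,G-\sqrt{1-\lambda}\,H$ has the law of $G$, parts a) and c) follow from (5) by continuous mapping. ∎

## 3 Examples and applications

### 3.1 One simple measure and one arbitrary measure

If $\mu$ is discrete, a version of $G$ is
$$Gf=\sum_x\sqrt{\mu\{x\}}\,\zeta_x\,(f(x)-\mu f),\tag{11}$$
with independent standard normal variables $\zeta_x$. If $d$ is bounded and $\sum_x\sqrt{\mu\{x\}}<\infty$, the series converges uniformly on $\mathcal F_p$ almost surely, so $\mathcal F_p$ is $\mu$-pregaussian. Theorem 1 then applies for every $p$ and *every* probability measure $\nu$, whichever of the two measures are sampled. In particular, on bounded spaces the two-sample theorem of Tameling et al. (2019) needs only one of its two summability conditions.

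Similarly, let $p=1$, and let $\mu$ be carried by a line in a Hilbert space, with $\int\sqrt{F(1-F)}<\infty$ for its distribution function $F$. Then $Gf=\int B(F(t))f'(t)\,dt$ for a Brownian bridge $B$, and $B\circ F$ is a Gaussian element of $L^1(\mathbb R)$. So $\mathcal F_1$ is $\mu$-pregaussian, and Theorem 1 applies against every $\nu\in\mathcal P_2$.

### 3.2 Limit laws when the empirical process diverges

The following example shows that our hypothesis is strictly weaker than the Donsker property, even when $\mu=\nu$ has full support.

Let $p=2$. For $k\ge1$ put $N_k=2^{24k}$, $n_k=2^{16k}$ and $h_k=2^{-6k}$. Take disjoint sets $E_k$, each consisting of $N_k$ points at mutual distance $h_k$. For every nonempty $B\subset E_k$ with $|B|\le n_k$, add a point $y_B$ at distance $1+h_k$ from the points of $B$. Let all other distances between distinct points be $1$. This defines a bounded, complete, countable metric space. Let $\mu$ spread mass $2^{-k-1}$ uniformly over $E_k$, and give mass $2^{-i-1}$ to the $i$-th point $y_B$ in some enumeration.

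*The class $\mathcal F_2$ is pregaussian.* On $E_k$, each $f\in\mathcal F_2$ is a minimum of finitely many functions of the form $d^2(\cdot,y)+\text{constant}$. Comparing $f$ with one of these that attains $\min_{E_k}f$, we get
$$0\le f-\min_{E_k}f\le h_k^2+3h_k1_B\quad\text{on }E_k$$
for some $B$ with $|B|\le n_k$. Also $|f-\mu f|\le2$. Hence the part of (11) indexed by $E_k$ has expected supremum norm over $\mathcal F_2$ at most
$$2^{-k/2}\Big\{2+h_k^2\sqrt{N_k}+3h_kn_k\sqrt{2\log(2N_k)/N_k}\Big\}=O(2^{-k/2}).$$
The terms indexed by the points $y_B$ are summable as well. So (11), summed in blocks, converges uniformly almost surely.

*The class $\mathcal F_2$ is not Donsker.* Take $n=n_k$, let $B$ be the set of observed points in $E_k$, and let
$$f=d^2(\cdot,y_B)=1+(2h_k+h_k^2)1_B-1_{\{y_B\}}\in\mathcal F_2.$$
Then $\hat\mu_n(B)=(1+o_P(1))2^{-k-1}$, while $\mu(B)\le2^{-9k-1}$. The last indicator contributes $O_P(1)$ to the empirical process, uniformly in $B$, because $\sum_B\sqrt{\mu\{y_B\}}<\infty$. Therefore
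$$\sqrt n(\hat\mu_n-\mu)f\ge(1+o_P(1))\,2^k.$$
Thus the empirical process is unbounded in probability, yet all four conclusions of Theorem 1 hold for this $\mu$ and every $\nu$.

## 4 Discussion

**Other costs.** For bounded $d$, the proof of (5) uses only that the cost is bounded and Lipschitz. It therefore applies to any such cost on a product of two complete separable metric spaces, provided the potentials on one side are pregaussian for the measure on that side. One may take the two spaces to be the supports of $\mu$ and $\nu$.

**Orders $p>1$.** For $p>1$ we prove sufficiency only, and only on bounded spaces. The results of Tameling et al. (2019) and del Barrio et al. (2024) for unbounded costs with $p>1$ are not contained in ours. If $d^p$ is itself a metric, as on ultrametric spaces, Theorem 2 applies to it and gives the converse as well.

**Finite samples.** For $p=1$ and $\mu=\nu$, Theorem 3 bounds $\sqrt n\,EW_1(\hat\mu_n,\mu)$ by $4.3$ times the mean of the limit law. On a finite space this holds for every $n$, however large the number of points. We have not tried to optimize the constants.

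## A Proofs

### A.1 Proof of Theorem 3

Write $T=T_c$ and $\gamma=\gamma_c(\mu)$, and assume $\gamma<\infty$. The lower bound is Jensen's inequality.

An optimal plan between $\mu$ and a measure $n^{-1}\sum_j\delta_{y_j}$ can be written as $n^{-1}\sum_j\mu_j\otimes\delta_{y_j}$, where the $\mu_j$ are probability measures with average $\mu$. Gaussian width controls random sums of such pieces.

**Lemma 2.** *Let $\mu=n^{-1}\sum_{j=1}^n\mu_j$ with probability measures $\mu_j$. Let $S$ be a uniformly random subset of $\{1,\dots,n\}$ of size $t$, and put $\mu_S=\sum_{j\in S}\mu_j$. Then*
$$E\sup_{f\in\mathcal F_c}(t\mu-\mu_S)f\le\frac{\max(t,n-t)}n\sqrt{\pi n}\,\gamma.$$

*Proof.* Let $t\le n/2$. Draw $j_1,\dots,j_t,k_1,\dots,k_t$ without replacement. Put $S=\{j_1,\dots,j_t\}$ and $\psi=\sum_i(\mu_{k_i}-\mu_{j_i})$. Then
$$E[\psi\mid S]=\frac n{n-t}(t\mu-\mu_S),$$
so it suffices to prove $E\sup_f\psi f\le\sqrt{\pi n}\,\gamma$.

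Multiplying the terms of $\psi$ by independent random signs does not change its law. By Jensen's inequality, we may replace the signs by standard normal variables at the price of a factor $\sqrt{\pi/2}$. For every $h\in L^2(\mu)$,
$$\sum_i(\mu_{k_i}h-\mu_{j_i}h)^2\le2\sum_{j=1}^n(\mu_jh-\mu h)^2\le2n\,\sigma^2(h).$$
The Sudakov–Fernique inequality, applied conditionally on the indices, now gives the bound $\sqrt{\pi/2}\,\sqrt{2n}\,\gamma$.

For $t>n/2$, apply the same argument to the complement of $S$ and the class $-\mathcal F_c$, which has the same width. ∎

**Sampling from $\nu$.** Fix $Y_1,\dots,Y_{2m}$ and decompose an optimal plan between $\mu$ and $\hat\nu_{2m}$ as above. For a set $S$ of $m$ indices, (3) gives
$$T\Big(m\mu,\sum_{j\in S}\delta_{Y_j}\Big)\le\sum_{j\in S}\mu_jc(\cdot,Y_j)+\sup_{f\in\mathcal F_c}(m\mu-\mu_S)f.$$
The first term on the right has average $mT(\mu,\hat\nu_{2m})$ over $S$. Average over $S$ using Lemma 2, and then take expectations over the sample. This yields
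$$ET(\mu,\hat\nu_m)\le ET(\mu,\hat\nu_{2m})+\gamma\sqrt{\pi/(2m)}.$$
Iterate, using $ET(\mu,\hat\nu_{2^km})\to T(\mu,\nu)$ and $\sqrt{\pi/2}\,(2+\sqrt2)<4.3$. We obtain
$$ET(\mu,\hat\nu_m)-T(\mu,\nu)\le4.3\,\gamma/\sqrt m\qquad\text{for every }\nu\in\mathcal P_1.\tag{12}$$

**Sampling from $\mu$: an increment inequality.** For $\beta\in\mathcal P_1$ and a finite measure $\alpha$ of mass $|\alpha|$, define
$$F_\beta(\alpha)=T(\alpha,|\alpha|\beta)-|\alpha|\,T(\mu,\beta),\qquad\Delta(n)=\sup_{\beta\in\mathcal P_1}EF_\beta(n\hat\mu_n),\qquad\Delta(0)=0.$$
By (2), $F_\beta$ is a supremum of linear functionals of $\alpha$. It vanishes at $\mu$, so $\Delta\ge0$ and
$$F_\beta(\alpha+a\mu)\le F_\beta(\alpha)\qquad(a\ge0).\tag{13}$$
We will show
$$\Delta(n)\le800\,\gamma\sqrt n.\tag{14}$$
The theorem then follows by taking $\beta=\hat\nu_m$, conditionally on the second sample, and using (12).

Since $EF_\beta(\delta_{X_1})=\iint c\,d\mu\,d\beta-T(\mu,\beta)$, the case $m=1$ of (12) gives $\Delta(1)\le4.3\,\gamma$. By subadditivity, $\Delta(n)\le4.3\,n\gamma$.

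Next fix $\alpha$ and $N\in\mathbb N$. An optimal plan from $\alpha+N\mu$ to $(|\alpha|+N)\beta$ splits into a plan with first marginal $\alpha$ and a plan from $N\mu$ to $N\beta'$, for some $\beta'\in\mathcal P_1$. Replace the second part by an optimal plan from $N\hat\mu_N$ to $N\beta'$. This raises the expected cost by at most $\Delta(N)$. Taking for $\alpha$ the counting measure of an independent sample of size $n$, we obtain
$$\Delta(N+n)\le\Delta(N)+\sup_\beta EF_\beta(n\hat\mu_n+N\mu).\tag{15}$$

**One layer of points.** Let $\beta=n^{-1}\sum_{j=1}^n\delta_{y_j}$, and let $n^{-1}\sum_j\mu_j\otimes\delta_{y_j}$ be an optimal plan from $\mu$ to $\beta$. Let $S$ be as in Lemma 2. Independently of $S$, take independent points $U_j\sim\mu_j$, and put $\theta_t=\sum_{j\in S}\delta_{U_j}$. We claim that
$$EF_\beta(\theta_t+n\mu)\le\sqrt{\pi n}\,\gamma,\qquad EF_\beta(\theta_t+t\mu)\le2\Delta(t)+\frac tn\sqrt{\pi n}\,\gamma.\tag{16}$$
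Both bounds are trivial for $t=0$, so let $t\ge1$.

The plan $\sum_{j\in S}\delta_{(U_j,y_j)}+\sum_{j\notin S}\mu_j\otimes\delta_{y_j}$ has expected cost $nT(\mu,\beta)$. Hence $EF_\beta(\theta_t+\mu_{S^c})\le0$. By (3) and Lemma 2, replacing $\mu_{S^c}$ by $(n-t)\mu$ adds at most $\sqrt{\pi n}\,\gamma$. Now (13) gives the first bound.

For the second bound, we couple $\theta_t$ with an i.i.d. sample. Draw $t$ independent uniform labels from $\{1,\dots,n\}$, and let $R$ be the set of distinct labels. Complete $R$ at random to a set $S$ of size $t$, which is then uniformly distributed. Assign $U_j$ to the first occurrence of label $j$, and a fresh point from $\mu_j$ to each later occurrence. The resulting $t$ points are i.i.d. with law $\mu$.

Given $S$, each $j\in S$ has expected multiplicity one, and it belongs to $R$ with probability $q=E|R|/t$, by symmetry. So, given $S$ and $(U_j)$, the counting measure of the sample has expectation $q\theta_t+(1-q)\mu_S$. Counting pairs of equal labels gives $1-q\le(t-1)/(2n)$. Hence $q\ge1/2$ and $\kappa:=(1-q)/q\le t/n\le1$. By Jensen's inequality,
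$$EF_\beta(\theta_t+\kappa\mu_S)\le\Delta(t)/q\le2\Delta(t).$$
By (3) and Lemma 2, replacing $\kappa\mu_S$ by $\kappa t\mu$ adds at most $\kappa\sqrt{\pi n}\,\gamma$. Now (13) gives the second bound in (16).

**A full sample.** Keep the same $\beta$. Generate $X_1,\dots,X_n$ by drawing independent uniform labels $I_i$ and then $X_i\sim\mu_{I_i}$. Put $X_i$ in layer $\ell$ if its label occurs for the $\ell$-th time at step $i$. Let $t_\ell$ be the size of layer $\ell$. Given $t_\ell$, the counting measure of that layer has the law of $\theta_{t_\ell}$. Moreover,
$$\sum_\ell t_\ell=n,\qquad Et_\ell=nP\{\operatorname{Bin}(n,1/n)\ge\ell\}\le n/\ell!.$$
Add $n\mu$ to each of the first six layers, and $t_\ell\mu$ to each layer $\ell\ge7$. The total added is at most $7n\mu$. Subadditivity, (13) and (16) give
$$EF_\beta(n\hat\mu_n+7n\mu)\le7\sqrt{\pi n}\,\gamma+2\sum_{\ell\ge7}E\Delta(t_\ell).$$
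The right side does not depend on the points $y_j$.

Now let $\beta\in\mathcal P_1$ be arbitrary, with an independent empirical measure $\hat\beta_n$. Jensen's inequality and (12) give
$$F_\beta(\alpha)\le EF_{\hat\beta_n}(\alpha)+4.3\,|\alpha|\,\gamma/\sqrt n.$$
We use this with $|\alpha|=8n$. Since $7\sqrt\pi+8\cdot4.3<47$,
$$\sup_\beta EF_\beta(n\hat\mu_n+7n\mu)\le47\,\gamma\sqrt n+2\sum_{\ell\ge7}E\Delta(t_\ell).\tag{17}$$

**Induction.** The bound $\Delta(k)\le4.3\,k\gamma$ gives (14) for $k\le7$. Let $k\ge8$, and assume (14) for all smaller integers. Put $n=\lfloor k/8\rfloor$ and $N=k-n$, so that $N\ge7n$ and $k\le16n$.

The induction hypothesis gives $E\Delta(t_\ell)\le800\,\gamma\sqrt{n/\ell!}$, and $\sum_{\ell\ge7}(\ell!)^{-1/2}<1/40$. By (15), (13) and (17),
$$\Delta(k)\le800\,\gamma\sqrt N+87\,\gamma\sqrt n.$$
Since $\sqrt k-\sqrt N\ge n/(2\sqrt k)\ge\sqrt n/8$, the right side is at most $800\,\gamma\sqrt k$. This proves (14). ∎

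### A.2 Proof of Lemma 1

**Construction of the costs.** Let $c=d^p$ and $\delta>0$. Choose a finite set $K$ with $\|d(\cdot,K)\|_{L^2(\mu)}\le\delta$. The functions $f\in\mathcal F_c$ with $f(o)=0$ are uniformly bounded on $K$. Split them into finitely many nonempty classes $\mathcal C_1,\dots,\mathcal C_J$, such that any two functions in one class differ by at most $\delta$ on $K$.

Put $l_j=\inf_{f\in\mathcal C_j}f$ and $u_j=\sup_{f\in\mathcal C_j}f$. These functions are $\Lambda$-Lipschitz, and $0\le u_j-l_j\le\delta+2\Lambda d(\cdot,K)$. Thus
$$\|u_j-l_j\|_{L^2(\mu)}\le\delta':=(1+2\Lambda)\delta.$$
Also $l_j=\inf_y\{c(\cdot,y)-\sup_{f\in\mathcal C_j}f^c(y)\}$ belongs to $\mathcal F_c$. Define the $\Lambda$-Lipschitz costs
$$c_j=\min\{c,\ u_j\oplus l_j^c\}.$$
Since $c_j\le c$, we have $T_{c_j}\le T_c$. For $f\in\mathcal C_j$ we have $f\le u_j$ and $f^c\le l_j^c$, so $f\oplus f^c\le c_j$. Applying this to a maximizer in (2) proves $T_c=\max_jT_{c_j}$.

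**Their potentials.** A member of $\mathcal F_{c_j}$ has the form $f\wedge(u_j+a)$, where $f=\inf_y\{c(\cdot,y)-g(y)\}$ and $a=\inf(l_j^c-g)$. Adding a constant to $g$, we may take $a=0$. Then $g\le l_j^c$, and hence $f\ge l_j$. Since $G$ ignores constants,
$$\gamma_{c_j}(\mu)\le w(\mathcal U_j),\qquad\mathcal U_j=\{(f\wedge u_j)-l_j:\ f\in\mathcal F_c,\ f\ge l_j\}.$$
Every member of $\mathcal U_j$ has $L^2(\mu)$ norm at most $\delta'$.

**Their width.** If $p=1$, both $f\wedge u_j$ and $l_j$ belong to $\mathcal F_1$. So $w(\mathcal U_j)\le\omega(\delta')$, which is at most $\varepsilon$ for small $\delta$, by (1).

Suppose instead that $0\le c\le D$. Then $|l_j|,|u_j|\le D$. Replacing $f$ by $f\wedge(l_j+2D)\in\mathcal F_c$ does not change $f\wedge u_j$. So in the definition of $\mathcal U_j$ we may restrict $f$ to $\mathcal B=\{f\in\mathcal F_c:|f|\le3D\}$.

Let $\tilde w\ge w$ be the width for the process $Gf+\zeta\,\mu f$, where $\zeta$ is an independent standard normal variable. This process has covariance $\mu(ff')$. Choose $r>0$ with $\omega(r)+r\le\varepsilon/2$. By total boundedness, $\mathcal B$ is a union of finitely many sets, say $M$, each of $\sigma$-diameter at most $r$ and with $\mu f$ varying by at most $r$. Each of these sets has $\tilde w\le\varepsilon/2$, and $M$ does not depend on $\delta$.

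The map $f\mapsto(f\wedge u_j)-l_j$ is a contraction of $L^2(\mu)$. By Sudakov–Fernique, $\mathcal U_j$ is therefore a union of at most $M$ sets with $\tilde w\le\varepsilon/2$. A Gaussian maximum over any of these sets has variance at most $\delta'^2$. So (4) gives
$$w(\mathcal U_j)\le\varepsilon/2+\delta'\sqrt M,$$
which is at most $\varepsilon$ for small $\delta$. ∎

### A.3 Proof of Theorem 2

Write $G_n=\sqrt n(\hat\mu_n-\mu)$, so that $V_n=\sup_{f\in\mathcal F_1}|G_nf|$. The implication (ii)⇒(i) holds by definition.

**(i) implies (ii).** For a finite set $K$, let
$$c_K(x,y)=\min\{d(x,y),\ d(x,K)+d(y,K)\}.$$
This is a Lipschitz cost and a pseudometric. Its potentials are the 1-Lipschitz functions that are constant on $K$. By (12),
$$E\sup_{f\in\mathcal F_{c_K}}|G_nf|=\sqrt n\,ET_{c_K}(\mu,\hat\mu_n)\le4.3\,\omega\big(\|d(\cdot,K)\|_{L^2(\mu)}\big).\tag{18}$$
The right side can be made arbitrarily small by the choice of $K$.

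For $f\in\mathcal F_1$ with $f(o)=0$, put $f_K=\min_{z\in K}\{f(z)+d(\cdot,z)\}$. Then $f_K=f$ on $K$, so $f-f_K\in2\mathcal F_{c_K}$. The functions $f_K$ are square integrable, and they are parametrized by a bounded subset of $\mathbb R^K$, Lipschitz continuously in the supremum norm. They therefore form a Donsker class, by the bracketing central limit theorem.

By (18), the asymptotically tight processes $f\mapsto G_nf_K$ approximate $G_n$ in expected supremum norm, uniformly in $n$. Hence $G_n$ is asymptotically tight in $\ell^\infty(\mathcal F_1)$. Its finite-dimensional distributions converge, so (ii) holds.

**(ii) implies (iii).** By continuous mapping, $V_n\Rightarrow\sup_{\mathcal F_1}|Gf|$. A tight centered Gaussian law gives positive mass to every ball around the origin, so $0$ lies in the support of this limit.

**(iii) implies (i).** Suppose first only that
$$\kappa:=\limsup_nP(V_n\le t)>0\quad\text{for some }t>0.\tag{19}$$
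Let $h=d(\cdot,o)$ and $s_R^2=\mu(h\le R)\operatorname{Var}_\mu(h\mid h\le R)$. Condition on the indices and values of the observations with $h(X_i)>R$, and apply the central limit theorem to the remaining ones. Since $|G_nh|\le V_n$, this gives $\kappa\le2t/(\sqrt{2\pi}\,s_R)$ whenever $s_R>0$. If $\mu h^2=\infty$, then $s_R\to\infty$ as $R\to\infty$, a contradiction. So $\mu\in\mathcal P_2$.

Let $\mathcal H\subset2\mathcal F_1$ be finite, with $\sigma\le\delta$ on $\mathcal H$. The multivariate central limit theorem and the portmanteau theorem give $P(\max_{\mathcal H}Gf\le2t)\ge\kappa$. This maximum has variance at most $\delta^2$, so Chebyshev's inequality yields
$$w(\mathcal H)\le2t+\delta/\sqrt\kappa.$$
Since $\sigma$ is bounded on $\mathcal F_1$, it follows that (19) implies $\gamma_1(\mu)<\infty$ and $\limsup_{\delta\to0}\omega(\delta)\le2t$. Under (iii), condition (19) holds for every $t>0$, which gives (1).

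**Part b).** If $V_n$ does not tend to infinity in probability, then (19) holds, and hence $\mu\in\mathcal P_2$ and $\gamma_1(\mu)<\infty$. It remains to show that these two conditions imply (i).

Let $\mathbb B$ be the Lipschitz-free space of $\mathcal X$. This is the closed span of the evaluations $\delta_x$ in the dual of the space of Lipschitz functions vanishing at $o$. We use two published results.

- The free space of a superreflexive Banach space is weakly sequentially complete, and that of a countable complete metric space has the Schur property (Aliaga et al., 2021, Corollaries 2.5 and 2.7). The free space of a subset is a subspace of the free space of the whole. So, in the cases considered, $\mathbb B$ contains no isomorphic copy of $c_0$.
- In a Banach space containing no copy of $c_0$, a series of independent symmetric random vectors with almost surely bounded partial sums converges almost surely (Kwapień, 1974).

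Let $(e_k)$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$. The Bochner integrals $v_k=\int e_k(x)\,\delta_x\,\mu(dx)$ exist in $\mathbb B$, because $\mu\in\mathcal P_2$. By Sudakov–Fernique,
$$E\Big\|\sum_{k\le N}(Ge_k)\,v_k\Big\|_{\mathbb B}=E\sup_{f\in\mathcal F_1}\sum_{k\le N}(Ge_k)\,\mu(e_kf)\le\gamma_1(\mu)$$
for all $N$. By Lévy's inequality the partial sums are almost surely bounded, so the series converges almost surely in $\mathbb B$. Its sum is a version of $G$ on $\mathcal F_1$. It is a uniform limit of bounded, $\sigma$-uniformly continuous processes, which proves (i). ∎
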